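# Online Learning with Approximate Mismatch Certificates: Minimax Rates for One, Two, Three and More Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for bandits with cheap, improving proxies rest on a mismatch certificate, which in practice is known only approximately. We determine what this approximation costs. Each arm has a fixed number $d$ of proxies, a trusted query costs $\rho$ proxy queries, and a certificate common to all arms is known to accuracy $\varepsilon$. Means lie in $[0,1]$, noise is Gaussian, and the budget is at least a fixed polynomial in $\rho$ and the number of arms. The learner also knows a bound on the total number of samples after which the exact certificate would keep the suboptimal arms ruled out.

We find, up to constants, the best regret guarantee of the form $V/\Delta_{\min}$. With $x=\max\{1,\rho\varepsilon^2\}$, the worst-case loss relative to an exact certificate is of order $\log(1+x)$ for one proxy, $\sqrt x$ for two, $x/\log(1+x)$ for three, and $x$ for four or more. One algorithm attains all four rates. The usual remedy of inflating the certificate loses a factor $x$, so it is order-optimal exactly when $d\ge4$. It also becomes order-optimal for a single proxy if certification may lapse, or if the sample bound is unknown.

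## 1 Introduction

A cheap evaluator can replace a trusted one only if something is known about how far the two disagree. In the improving-proxy bandit of Anonymous (2027), this knowledge is a *mismatch certificate*, a bound on the proxy's cumulative error as a function of its use. Their algorithm TACC uses the certificate to dismiss poor arms without paying for high-fidelity confirmation.

Certificates come from calibration and are therefore inexact. Appendix B.1 of that paper proposes adding the calibration error to the certificate. This keeps the confidence intervals valid, but the resulting loss is not quantified. The paper also leaves multiple proxies for future work. We show that the two questions are linked: the number of proxies determines how much better than inflation one can do.

Let $\varepsilon$ be the accuracy of the certificate and $\rho$ the cost ratio. An arm that the exact certificate dismisses with margin about $\varepsilon$ needs about $\varepsilon^{-2}\log\Lambda$ proxy queries under a budget $\Lambda$. After inflation it needs trusted queries, at cost about $\rho\log\Lambda$. The loss is a factor $\rho\varepsilon^2$.

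With one proxy, most of this loss can be avoided. The exact cutoff is unknown, but the proxy still orders the arms. With two proxies, one arm may lead on the first and another on the second, and the exact certificate decides which lead matters. Each further proxy makes room for more such incomparable arms.

We study a minimax version of the problem. The learner is promised that, under some valid certificate within $\varepsilon$ of the supplied one, the suboptimal arms become and remain certified after at most $S$ samples in total. We ask for the least $V$ such that one policy has regret at most $V/\Delta_{\min}$ on all such instances. Section 3 gives the model and the ranges of $S$ and $\Lambda$. With $x=\max\{1,\rho\varepsilon^2\}$, the answer is governed by the following factor.

| Number of proxies $d$ | $1$ | $2$ | $3$ | $\ge4$ |
|---|---|---|---|---|
| $\phi_d(x)$ | $\ln(1+x)$ | $\sqrt x$ | $x/\ln(1+x)$ | $x$ |

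**Contributions.**

1. **A screening rule for inexact certificates.** Implied-Cost Screening (ICS) computes for each arm how expensive the instance would have to be if that arm were optimal. It discards arms for which this contradicts the promise (Section 4).
2. **Matching upper and lower bounds.** For every fixed $d$, ICS is minimax optimal up to a constant. Its guarantee is $S\phi_d(x)$ until it approaches the cost of confirming every arm. For $d\ge2$, stationary proxies already force this rate (Theorems 5.1 and 5.2).
3. **Limits on improving inflation.** Even for one proxy, the factor $x$ is unavoidable if $S$ counts only the samples until first certification, or if $S$ is unknown (Theorem 5.5).

## 2 Related Work

**Multi-fidelity bandits with known bias.** Kandasamy et al. (2016), Wang et al. (2023) and Poiani et al. (2024) assume known, fixed bias bounds. Anonymous (2027) and Lu et al. (2026) let the bound depend on usage. We take the certificate, the effective gap and the regret from Anonymous (2027), the closest earlier work. Its lower bounds concern one proxy and a certificate shared by all hard instances. Our Lemma B.4 adapts its censored change of measure (Lemma B.10 there), which builds on Lai & Robbins (1985). Cheung & Lyu (2024) show that biased offline data cannot improve on UCB without a nontrivial bias bound, and Theorem 5.5(iii) is in that spirit.

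**Adapting to unknown bias.** Successive Halving (Karnin et al., 2013; Jamieson & Talwalkar, 2016), Hyperband (Li et al., 2018) and Kometo (Fiegel et al., 2020) replace bias bounds by ranks at a logarithmic cost. They use one ranking at each resource level. Our rate for $d=1$ is this familiar logarithm, and its lower bound uses a harmonic family like that of Carpentier & Locatelli (2016). The main new results are the rates for $d\ge2$ and for lapsing certification. Giving the learner a complexity bound follows Audibert et al. (2010). Keeping the points that few others dominate is the skyband idea from databases (Papadias et al., 2005). ICS accumulates such counts across resolutions.

## 3 Problem Setup

There are $K\ge2$ arms with high-fidelity means $\mu_k$ and a unique optimal arm $k^\star$. Write $\mu^\star=\mu_{k^\star}$, $\Delta_k=\mu^\star-\mu_k$ and $\Delta_{\min}=\min_{k\ne k^\star}\Delta_k$. Each arm has $d$ proxies, and the $s$-th query of proxy $a$ on arm $k$ has mean $\mu_k^a(s)$. All means lie in $[0,1]$, and all observations have independent standard Gaussian noise.

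A proxy query costs $1$ and a high-fidelity query costs an integer $\rho\ge1$. Policies may be randomized. As in Theorem 5.6 of Anonymous (2027), they spend between $\Lambda-\rho$ and $\Lambda$. If $W_k$ is the total cost spent on arm $k$, the regret is
$$R(\Lambda)=\sum_k\Delta_kW_k .$$

**Assumption 3.1 (Approximate mismatch certificate).** *There are nondecreasing functions $U^1,\dots,U^d$, unknown to the learner, such that*
$$\sum_{s=1}^n|\mu_k^a(s)-\mu_k|\le U^a(n)\qquad\text{for all }k,a,n .$$
*Let $B^a(n)=\sup_{s\ge n}U^a(s)/s$. The learner knows $\varepsilon\in[0,1]$ and functions $\widetilde B^a$ with $B^a\le\widetilde B^a\le B^a+\varepsilon$.*

*Remark 3.2 (The two extremes).* The case $d=1$, $\varepsilon=0$ is the common-certificate case of Anonymous (2027). The case $\varepsilon=1$, $\widetilde B\equiv1$ means that no certificate is supplied, since $U^a(n)$ can always be replaced by $\min\{U^a(n),n\}$.

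Set
$$\ell=\lceil24\ln\Lambda\rceil,\qquad G(n)=\sqrt{\ell/n},\qquad T=\rho\ell .$$
Thus $T$ is the order of the cost of confirming a constant gap at high fidelity. Let $\bar\mu_k^a(n)=\frac1n\sum_{s\le n}\mu_k^a(s)$. A suboptimal arm $k$ is *certified at depth $n$* if its effective gap exceeds twice the confidence radius:
$$\max_a\big\{\mu^\star-\bar\mu_k^a(n)-B^a(n)\big\}>2G(n).\tag{1}$$
For $d=1$, this is the exclusion condition of Proposition B.5 in Anonymous (2027). We distinguish two times.

- The *first certification time* $\tau_k$ is the least $n\le T$ at which $k$ is certified.
- The *settling time* $\sigma_k$ is the least $n\le T$ such that $k$ is certified at every depth in $[n,T]$.

Each equals $T$ if there is no such $n$. Always $\tau_k\le\sigma_k$, with equality when the effective gap is nondecreasing, for example for stationary proxies. The use of $\sigma_k$ plays the role of the stability condition in Assumption 5.1 of Anonymous (2027).

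Given $\widetilde B$ and $\varepsilon$, let $\mathcal M(S)$ be the set of instances that satisfy Assumption 3.1 with some $U$ for which $\sum_{k\ne k^\star}\sigma_k\le S$. Define the larger set $\mathcal M^{\rm first}(S)$ in the same way with $\tau_k$. The minimax value is
$$V_d(S,\varepsilon)=\sup_{\widetilde B}\ \inf_\pi\ \sup_{\nu\in\mathcal M(S)}\ \Delta_{\min}(\nu)\,\mathbb E_\nu[R(\Lambda)].$$
The policy knows $\widetilde B,\varepsilon,S,\rho$ and $\Lambda$. It knows neither $\mu^\star$ nor the gaps.

Throughout, $S$ is an integer and
$$\Lambda\ge(16dK\rho)^4,\qquad C_0(K\ell+T)\le S\le KT,\tag{2}$$
where $C_0$ is a sufficiently large integer depending only on $d$. Every settling time lies between $\min\{4\ell,T\}$ and $T$. Up to constants, the condition on $S$ therefore only excludes values below the cost of one confirmation. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $d$.

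## 4 Algorithm

In this section, replace $\varepsilon$ by $\rho^{-1/2}$ if it is smaller. This preserves Assumption 3.1 and gives $x=\rho\varepsilon^2$. Define
$$n_0=\lceil\ell/\varepsilon^2\rceil,\qquad n_j=2^jn_0,\qquad J=\lfloor\log_2(T/n_0)\rfloor .$$
Then
$$n_0\le T,\qquad x/2\le T/n_0\le x,\qquad T/2<n_J\le T.\tag{3}$$

### 4.1 Confidence bounds

To *advance* an arm is to query each of its proxies once. Its *depth* is the number of times it has been advanced. Let $\hat\mu_k^a(n)$ be the empirical mean of proxy $a$ at depth $n$, and define
$$y_k^a(n)=\hat\mu_k^a(n)+\widetilde B^a(n),\qquad \underline y_k(n)=\min_ay_k^a(n),\qquad z_k^a(n)=\min\{y_k^a(n),\ \underline y_k(n)+\varepsilon\}.$$
The *proxy index* at depth $n$ is $\underline y_k(n)+G(n)/2$. After $n$ high-fidelity queries, the *trusted index* is their empirical mean plus $G(n)/2$. Both indices equal $+\infty$ when $n=0$.

We say that $v$ *shadows* $u$ at depth $n$ if
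$$z_v^a(n)\ge z_u^a(n)-G(n)\qquad\text{for every }a.\tag{4}$$
Every arm shadows itself.

### 4.2 Arm and fidelity selection

If $u$ is optimal and $v$ shadows it, then with high probability the exact certificate cannot certify $v$ at that depth. Each shadow therefore adds to a lower estimate of $\sum_v\sigma_v$ under the hypothesis that $u$ is optimal. ICS records this estimate in $F_u$.

> **Algorithm 1: Implied-Cost Screening (ICS)**
>
> **Input:** $\Lambda,\rho,\widetilde B,\varepsilon,S$. Stop whenever the next query is unaffordable.
>
> 1. **Admission.** Repeat $2S$ times, or until all arms have depth $n_0$: among the arms of depth less than $n_0$, advance one with the largest proxy index. Let $\mathcal A_0$ be the set of arms at depth $n_0$, and set $F_u=0$ for each of them.
> 2. **Screening.** For $j=0,\dots,J$:
>    - Advance all arms of $\mathcal A_j$ to depth $n_j$.
>    - For each $u\in\mathcal A_j$, add $n_j\cdot|\{v\in\mathcal A_j: v\text{ shadows }u\text{ at depth }n_j\}|$ to $F_u$.
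>    - Set $\mathcal A_{j+1}=\{u\in\mathcal A_j:F_u\le4S\}$.
> 3. **Confirmation.** Repeatedly query at high fidelity an arm of $\mathcal A_{J+1}$ with the largest trusted index. If this set is empty, use all arms.

The last stage is UCB (Auer et al., 2002). The sums $F_u$ are never reset, and this accumulation produces the logarithmic saving for three proxies.

## 5 Theoretical Results

All results assume the model of Section 3, including (2). Define
$$\Psi_1=S\ln\big(1+\min\{x,KT/S\}\big),\qquad \Psi_d=\min\{KT,\ S\phi_d(x)\}\quad(d\ge2).$$
Here $KT$ is the order of the guarantee obtained by ignoring the proxies.

**Theorem 5.1 (Regret bound for ICS).** *For every $\widetilde B$, every $\varepsilon\in[0,1]$ and every instance in $\mathcal M(S)$, Algorithm 1 satisfies*
$$\mathbb E[R(\Lambda)]\lesssim\Psi_d/\Delta_{\min}.$$

The proof is in Appendix B.1.

**Lower bound.** Call a family $\nu_1,\dots,\nu_m$ *$\Psi$-hard* if all gaps in $\nu_1$ are at least $1/4$, all gaps in the other instances are at least $1/(8\sqrt\rho)$, and every policy satisfies
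$$\mathbb E_{\nu_1}[R(\Lambda)]\gtrsim\Psi\qquad\text{or}\qquad\max_{k\ge2}\mathbb E_{\nu_k}[R(\Lambda)]>\sqrt\Lambda .$$
A policy that avoids polynomial regret on such a family must pay order $\Psi$ on an instance with constant gaps.

**Theorem 5.2 (Finite-budget lower bound).** *For every $d\ge1$ and $\varepsilon\in[0,1]$, there is a constant function $\widetilde B$ for which $\mathcal M(S)$ contains a $\Psi_d$-hard family. For $d\ge2$, all proxies in the family are stationary. For $d=1$, all mismatches are nonincreasing. When $\varepsilon=1$, one can take $\widetilde B\equiv1$.*

The proof is in Appendix B.2.

**Corollary 5.3 (Price of an approximate certificate).** *We have $V_d(S,\varepsilon)\asymp\Psi_d$. In particular, $V_d(S,0)\asymp S$ and*
$$V_d(S,\varepsilon)/V_d(S,0)\lesssim\phi_d(x).$$
*This ratio is of order $\phi_d(x)$ when $K\ge\rho\ge2C_0$ and $S=2C_0K\ell$.*

Accuracy $\rho^{-1/2}$ is therefore as good as exact knowledge, up to a constant. With no certificate, the worst-case loss is of order $\log\rho$, $\sqrt\rho$, $\rho/\log\rho$ or $\rho$, according as $d=1,2,3$ or $d\ge4$.

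*Remark 5.4 (Why three is critical).* Mutually incomparable score vectors lie on a surface of dimension $d-1$. Separating two of them at distance $r$ takes order $\ell/r^2$ samples. The total settling time is thus an inverse-square energy on that surface, and this energy diverges logarithmically in dimension two. For $d\ge2$, $\phi_d(x)$ is also the order of the expected number of sites visited by an $x$-step simple random walk on $\mathbb Z^{d-1}$ (Dvoretzky & Erdős, 1951).

**Comparison with inflation.** ICS relies on certification persisting and on $S$ being known. Without either of these, it is impossible to improve on using $\widetilde B$ as if it were exact. Let $\Psi_\infty=\min\{KT,Sx\}$.

**Theorem 5.5 (When inflation is optimal).** *Let $d\ge1$ and $\varepsilon\ge\rho^{-1/2}$.*

*(i) For every $\widetilde B$, an optimistic policy that does not use $S$ has $\mathbb E[R(\Lambda)]\lesssim\Psi_\infty/\Delta_{\min}$ on $\mathcal M^{\rm first}(S)$.*

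*(ii) For $\widetilde B\equiv(1+\varepsilon)/2$, the class $\mathcal M^{\rm first}(S)$ contains a $\Psi_\infty$-hard family in which every average mismatch $|\bar\mu_k^a(n)-\mu_k|$ is nonincreasing.*

*(iii) For the same $\widetilde B$, the class $\mathcal M(KT)$ contains a $\Psi_\infty$-hard family with stationary proxies and $\nu_1\in\mathcal M(S)$.*

The proof is in Appendix C. By part (i) with $\varepsilon=\rho^{-1/2}$, stability of certification is unnecessary when the certificate is exact. By part (ii), when the certificate is approximate, stability separates a loss of $\log(1+x)$ from a loss of $x$, already for one proxy.

## 6 Conclusion

For a common certificate and a known bound on total settling time, we determined the minimax cost of certificate error for every fixed number of proxies. The loss from inflation can be reduced to its logarithm with one proxy and to its square root with two. With three proxies only a logarithmic factor can be saved, and with four or more only a constant.

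The rates are tight for guarantees of the form $V/\Delta_{\min}$. We do not characterize the dependence on the full vector of gaps, and we have not optimized the constants in $d$. Arm-specific certificates and proxies of unequal cost also remain open.

## A Notation

| Symbol | Meaning |
|---|---|
| $\rho$, $\varepsilon$, $x$ | Cost ratio, certificate accuracy, and $\max\{1,\rho\varepsilon^2\}$ |
| $B^a$, $\widetilde B^a$ | Exact and supplied average-mismatch bounds |
| $\ell$, $G(n)$, $T$ | Log factor, confidence radius, and confirmation cost $\rho\ell$ |
| $\tau_k$, $\sigma_k$, $S$ | First certification time, settling time, and promised total |
| $n_j$, $\mathcal A_j$, $F_u$ | Screening depths, active sets, and implied cost |

## B Proof Details

### B.1 Upper-bound proofs

As in Section 4, assume $\varepsilon\ge\rho^{-1/2}$. Generate all observation sequences in advance. Let $\mathcal E$ be the event that, for every arm, each of its $d+1$ sources and every $n\le\Lambda$, the average of the first $n$ noise variables has absolute value at most $G(n)/2$. A union bound gives
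$$\Pr(\mathcal E^c)\le2(d+1)K\Lambda\,e^{-\ell/8}\le1/\Lambda .$$
Since $R(\Lambda)\le\Lambda$, the event $\mathcal E^c$ contributes at most $1$ to the expected regret. We analyze the first two stages as if they ran to completion, because exhausting the budget earlier only removes regret.

**Lemma B.1 (Score separation).** *Let $e^a(n)=\widetilde B^a(n)-B^a(n)\in[0,\varepsilon]$. On $\mathcal E$, for $1\le n\le T$:*

*(i) The proxy index of $k^\star$ is at least $\mu^\star$.*

*(ii) An arm certified at depth $n$ does not shadow $k^\star$ at depth $n$.*

*(iii) An arm certified at a depth $n<n_0$ has proxy index below $\mu^\star$ at that depth.*

*Proof.* We omit the argument $n$. Assumption 3.1 gives $\bar\mu_{k^\star}^a+B^a\ge\mu^\star$, so $y_{k^\star}^a\ge\mu^\star+e^a-G/2$ for every $a$. Hence $\underline y_{k^\star}\ge\mu^\star-G/2$, which is (i). Since $e^a\le\varepsilon$, these two inequalities also give
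$$z_{k^\star}^a\ge\mu^\star+e^a-G/2\qquad\text{for every }a.$$
If $k$ is certified, then (1) provides a proxy $a$ with
$$z_k^a\le y_k^a<\mu^\star+e^a-3G/2 .$$
Thus $z_k^a<z_{k^\star}^a-G$, which is (ii). The same inequality bounds the proxy index of $k$ strictly by $\mu^\star+\varepsilon-G$. For $n<n_0$ we have $G>\varepsilon$, which gives (iii). □

**Lemma B.2 (The optimal arm survives).** *On $\mathcal E$, for any instance in $\mathcal M(S)$, we have $k^\star\in\mathcal A_{J+1}$.*

*Proof.* While $k^\star$ has depth less than $n_0$, every arm selected during admission has proxy index at least $\mu^\star$, by Lemma B.1(i). By part (iii), an arm with $\tau_k<n_0$ does not pass depth $\tau_k$ during this period. Every other suboptimal arm is advanced at most $n_0\le\tau_k$ times. So $k^\star$ reaches depth $n_0$ within $n_0+\sum_{k\ne k^\star}\tau_k\le2S$ advances, and $k^\star\in\mathcal A_0$.

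By Lemma B.1(ii), a suboptimal arm $v$ can shadow $k^\star$ at depth $n_j$ only if $n_j\le\sigma_v$. The depths double, so $v$ contributes at most $2\sigma_v$ to $F_{k^\star}$. The arm $k^\star$ itself contributes at most $2T$. Hence $F_{k^\star}\le2S+2T\le4S$ throughout. □

**Lemma B.3 (Few arms survive).** *Let $\Gamma_j=\sum_{i=0}^j2^{i(3-d)/2}$. For all observations and all $0\le j\le J$,*
$$|\mathcal A_{j+1}|\le\frac{8d\,3^{d-1}S}{n_0\Gamma_j}.$$

*Proof.* Let $N=|\mathcal A_{j+1}|$ and fix $i\le j$. All $N$ arms belong to $\mathcal A_i$. Label each such arm $u$ by the integer vector
$$\left(\left\lfloor\frac{z_u^a(n_i)-\underline y_u(n_i)}{G(n_i)}\right\rfloor\right)_{a=1}^d .$$
Each numerator lies in $[0,\varepsilon]$, and at least one is zero. Also $\varepsilon/G(n_i)\le\sqrt2\cdot2^{i/2}$, because $n_0\le2\ell/\varepsilon^2$. The number of possible labels is therefore at most
$$d\big(1+\varepsilon/G(n_i)\big)^{d-1}\le\chi_i:=d\,3^{d-1}2^{i(d-1)/2}.$$

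If $u$ and $v$ have the same label and $\underline y_v(n_i)\ge\underline y_u(n_i)$, then $v$ shadows $u$. A label shared by $q$ arms thus gives at least $q^2/2$ ordered shadowing pairs, counting the pairs $(u,u)$. By Cauchy–Schwarz, the $N$ arms contain at least $N^2/(2\chi_i)$ such pairs at depth $n_i$.

Summing the implied costs of these arms after round $j$ gives
$$4SN\ \ge\sum_{u\in\mathcal A_{j+1}}F_u\ \ge\ \sum_{i=0}^j\frac{n_iN^2}{2\chi_i}\ =\ \frac{N^2n_0\Gamma_j}{2d\,3^{d-1}}.\qquad\square$$

*Proof of Theorem 5.1.* Work on $\mathcal E$. Admission costs at most $2dS$, and screening costs $d\sum_{j<J}n_j|\mathcal A_{j+1}|$. These costs bound the regret of the two stages, since all gaps are at most $1$.

By Lemma B.2, $k^\star$ takes part in confirmation, where its trusted index is at least $\mu^\star$. A suboptimal arm with $n\ge1$ trusted samples is therefore selected only if $G(n)\ge\Delta_k$. It receives at most $1+\ell/\Delta_k^2$ trusted queries and causes regret at most $2T/\Delta_k\le4n_J/\Delta_{\min}$. Lemma B.3 and the bound $|\mathcal A_{j+1}|\le K$ now give
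$$\Delta_{\min}\,\mathbb E[R(\Lambda)]\lesssim S+\sum_{j=0}^J\min\Big\{Kn_j,\ \frac{2^jS}{\Gamma_j}\Big\}.\tag{5}$$

For $d=2$, $d=3$ and $d\ge4$, the sum $\Gamma_j$ is at least $2^{j/2}$, $j+1$ and $1$, respectively. By (3), $x/4<2^J\le x$, so in each case $\sum_{j\le J}2^j/\Gamma_j\lesssim\phi_d(x)$. Also $\sum_{j\le J}Kn_j\le2KT$. Since $S\le\Psi_d$, the right side of (5) is $\lesssim\Psi_d$.

For $d=1$ we have $\Gamma_j\ge2^j$, so each term of the sum is at most $\min\{Kn_j,S\}$. The terms with $Kn_j\le S$ add up to at most $2S$. The number of other terms is at most $1+\log_2\min\{x,KT/S\}$. This gives $\Psi_1$. □

### B.2 Lower-bound construction and proofs

**Lemma B.4 (Cost of a masked arm).** *Suppose arm $1$ is optimal in $\nu_1$, with all gaps at least $1/4$. For $2\le k\le m$, suppose that:*

- *$\nu_k$ differs from $\nu_1$ only in arm $k$;*
- *arm $k$ is optimal in $\nu_k$, with all gaps at least $1/(8\sqrt\rho)$;*
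- *the first $M_k\le\infty$ means of each proxy of arm $k$ agree in $\nu_1$ and $\nu_k$.*

*If a policy has $\mathbb E_{\nu_k}[R(\Lambda)]\le\sqrt\Lambda$ for all $k\ge2$, then*
$$\mathbb E_{\nu_1}[R(\Lambda)]\ge\frac1{1600}\sum_{k=2}^m\min\{M_k,T\}.$$

*Proof.* Fix $k\ge2$. Let $w=\min\{M_k,\frac18\rho\ln\Lambda\}$ and $A=\{W_k\le w\}$. Censor the run just before any query that would raise the cost spent on arm $k$ above $w$. The censored transcript, together with the policy's random seed, determines whether $A$ occurs.

In that transcript, all proxy observations have the same conditional laws under $\nu_1$ and $\nu_k$. There are at most $w/\rho$ trusted observations of arm $k$, each with KL divergence at most $1/2$. By the chain rule, the divergence between the two censored laws is at most $\frac1{16}\ln\Lambda$.

On $A$, at least $\Lambda-\rho-w\ge\Lambda/2$ is spent on other arms. Under $\nu_k$ this causes regret at least $\Lambda/(16\sqrt\rho)$. Markov's inequality and (2) give
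$$\Pr\nolimits_{\nu_k}(A)\le16\sqrt{\rho/\Lambda}\le\Lambda^{-1/4}.$$
Suppose $\Pr_{\nu_1}(A)\ge1/2$. By data processing and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$, the divergence would be at least $\frac18\ln\Lambda-\ln2$. This exceeds $\frac1{16}\ln\Lambda$ because $\Lambda\ge2^{20}$, a contradiction.

Hence $\mathbb E_{\nu_1}[W_k]\ge w/2$. Since $T\le25\rho\ln\Lambda$, we have $w\ge\min\{M_k,T\}/200$. Multiplying by $\Delta_k\ge1/4$ and summing over $k$ proves the claim. □

**A common template.** Let $\varepsilon\ge\rho^{-1/2}$ and $\widetilde B\equiv(1+\varepsilon)/2$. Arms $1,\dots,m$ are *candidates*. The other arms have target $0$ and all proxy means $0$. Candidate $k$ has proxy means
$$\mu_k^a(s)=\tfrac14+\tfrac\varepsilon4f_k^a(s),\qquad f_k^a(s)\in[0,1].$$
We require the running averages $\bar f_k^a(n)$ to be nondecreasing in $n$, in every instance.

In $\nu_1$, arm $1$ has target $3/4$ and the other candidates have target $1/2$. To obtain $\nu_k$ for $k\ge2$, raise the target of arm $k$ to $3/4+\varepsilon/4$, and possibly change $f_k$ after step $M_k$. This family satisfies the hypotheses of Lemma B.4.

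**Lemma B.5 (Admissibility).** *In $\nu_u$, $1\le u\le m$, let $U^a(n)$ be the cumulative mismatch of proxy $a$ on the optimal arm $u$. Then Assumption 3.1 holds, and candidate $v\ne u$ has effective gap*
$$\frac\varepsilon4\max_a\big\{\bar f_u^a(n)-\bar f_v^a(n)\big\}.\tag{6}$$
*The settling times of the non-candidates add up to at most $S/2$.*

*Proof.* In $\nu_1$, each single-query mismatch is at least $1/4$ on the optimal arm and at most $1/4$ on every other arm. In $\nu_u$ with $u\ge2$, the same holds with $1/2$ in place of $1/4$. So $U$ is a valid certificate.

The ratio $U^a(n)/n=\mu^\star-\bar\mu_u^a(n)$ is nonincreasing and therefore equals $B^a(n)$. This gives (6). It also shows that $B^a(n)\in[\frac12-\frac\varepsilon4,\frac12+\frac\varepsilon4]$, so $0\le\widetilde B-B^a\le\varepsilon$.

A non-candidate has effective gap at least $1/4$ at every depth, and hence settling time at most $65\ell$. By (2), $65K\ell\le S/2$. □

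To place a template family in $\mathcal M(S)$, it now suffices to bound the candidates' total settling time by $S/2$ in every $\nu_u$. We will use $G(n)/\varepsilon\le\sqrt{n_0/n}$.

*Proof of Theorem 5.2.*

**Case 1: $d\ge2$ and $\varepsilon\ge\rho^{-1/2}$.** Let $Q=\lceil m^{1/(d-1)}\rceil$, so that $m\le Q^{d-1}\le2^{d-1}m$. Give the candidates distinct grid points $p_k\in\{1,\dots,Q\}^{d-1}$. Use the constant profiles
$$f_k^a=\frac{p_k^a}{dQ}\quad(a<d),\qquad f_k^d=1-\sum_{a<d}f_k^a,$$
in all instances, so that $M_k=\infty$.

The coordinates of $f_u-f_v$ sum to zero. The largest is therefore at least $1/d$ times the largest absolute value, and
$$\max_a(f_u^a-f_v^a)\ge\frac{\|p_u-p_v\|_\infty}{d^2Q}.$$
The effective gap (6) does not depend on depth. So in $\nu_u$, if $\sigma_v>n\ge1$, then $v$ is not certified at depth $n$, and
$$\|p_u-p_v\|_\infty\le8d^2Q\sqrt{n_0/n}.$$
For any $r>0$, at most $(3r)^{d-1}$ grid points other than $p_u$ lie within distance $r$ of it. Hence
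$$\sum_{v\le m,\ v\ne u}\sigma_v=\sum_{n=0}^{T-1}\big|\{v\le m:\ v\ne u,\ \sigma_v>n\}\big|\ \lesssim\ m\bigg(n_0+\sum_{n=n_0}^{T-1}\Big(\frac{n_0}n\Big)^{(d-1)/2}\bigg).$$

The bracket is $\lesssim\sqrt{n_0T}$ for $d=2$, $\lesssim n_0(1+\ln(T/n_0))$ for $d=3$, and $\lesssim n_0$ for $d\ge4$. By (3), the total is in each case at most $C_1mT/\phi_d(x)$, where $C_1$ depends only on $d$. Choose
$$m=\min\Big\{K,\ \Big\lfloor\frac{S\phi_d(x)}{2C_1T}\Big\rfloor\Big\}.$$
Then every instance lies in $\mathcal M(S)$, and $m\ge2$ by (2). Lemma B.4 gives the lower bound $(m-1)T/1600\gtrsim\Psi_d$.

**Case 2: $d=1$ and $\varepsilon\ge\rho^{-1/2}$.** Give candidate $k$ the constant profile
$$f_k=\tfrac12\big(1-(k/m)^{1/4}\big).$$
In $\nu_k$, $k\ge2$, change the profile of arm $k$ to $1$ after step $M_k=\lfloor S/(32k)\rfloor$. All mismatches are then nonincreasing. Fix an instance $\nu_u$ and a candidate $v\ne u$.

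- If $v\ge2u$, then at every depth $\bar f_u(n)-f_v\ge\frac12(1-2^{-1/4})(v/m)^{1/4}$. By (6), $\sigma_v\lesssim n_0\sqrt{m/v}$.
- If $v<2u$, then $u\ge2$. For $n\ge4M_u$ we have $\bar f_u(n)\ge3/4\ge f_v+1/4$. Hence $\sigma_v\le4M_u+1025n_0$.

Since $\sum_{v\le m}\sqrt{m/v}\le2m$, the candidates' total is at most $8uM_u+C_2mn_0\le S/4+C_2mn_0$, for an absolute constant $C_2\ge8$. Choose $m=\min\{K,\lfloor S/(4C_2n_0)\rfloor\}$. Then $m\ge2$, every instance lies in $\mathcal M(S)$, and $M_k\ge S/(64k)$.

Using $S\ge T$, the sum in Lemma B.4 satisfies
$$\sum_{k=2}^m\min\{M_k,T\}\ \gtrsim\ \sum_{k=1}^m\frac S{k+S/T}\ \ge\ S\ln\Big(1+\frac{mT}{2S}\Big).$$
By (3), $mT/S\gtrsim\min\{KT/S,x\}$, so this is $\gtrsim\Psi_1$.

**Case 3: $\varepsilon<\rho^{-1/2}$.** Here $x=1$ and $\Psi_d\asymp S$. Use the exact certificate $U^a(n)=5n/8$ with $\widetilde B\equiv5/8$. Take $m=\lfloor S/(2T)\rfloor\in[2,K]$ candidates, all with proxy means $1/4$. The targets and non-candidates are as in the template, except that arm $k$ has target $7/8$ in $\nu_k$, $k\ge2$.

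Every mismatch is at most $5/8$, and the non-candidates have effective gap at least $1/8$. The total settling time is therefore at most $mT+257K\ell\le S$. Lemma B.4 with $M_k=\infty$ gives $(m-1)T/1600\gtrsim S$. □

*Proof of Corollary 5.3.* Theorem 5.1 gives $V_d\lesssim\Psi_d$. For the converse, apply Theorem 5.2 to any policy. In the first alternative, $\Delta_{\min}\mathbb E[R(\Lambda)]\gtrsim\Psi_d$ on $\nu_1$. In the second, (2) shows that on some $\nu_k$
$$\Delta_{\min}\,\mathbb E[R(\Lambda)]\ \ge\ \frac{\Lambda^{3/8}\Lambda^{1/8}}{8\sqrt\rho}\ \ge\ \frac{(K\rho)^{3/2}\ln\Lambda}{64\sqrt\rho}\ \gtrsim\ KT\ \ge\ \Psi_d .$$
The remaining claims follow by substitution. For the last one, note that $KT/S\asymp\rho\ge x$. □

## C The Inflation Scheme and Its Optimality

*Proof of Theorem 5.5(i).* At each step, select an arm that maximizes the smaller of its proxy index and its trusted index. Advance it if its depth is less than $n_0$, and otherwise query it at high fidelity.

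On $\mathcal E$, both indices of $k^\star$ are at least $\mu^\star$, so the same holds for every selected arm. By Lemma B.1(iii), an arm with $\tau_k<n_0$ never passes depth $\tau_k$ and receives no trusted query. Proxy queries on suboptimal arms therefore cost at most $d\sum_{k\ne k^\star}\min\{\tau_k,n_0\}\le dS$.

At most $\min\{K,S/n_0\}$ suboptimal arms have $\tau_k\ge n_0$. As in the proof of Theorem 5.1, each causes high-fidelity regret at most $2T/\Delta_{\min}$. The claim follows from $T/n_0\le x$. □

*Proof of Theorem 5.5(ii).* Use the template, with the same profile for all $d$ proxies and $M_k=\infty$. The profiles will make the candidates take turns in the lead.

For $b\in\{0,1,2,3\}$ and $t\in[0,1]$, define
$$\psi_b(t)=t+\max\Big\{0,\ \frac18-\Big|t-\frac{2b+1}8\Big|\Big\}.$$
Each $\psi_b$ is nondecreasing and $2$-Lipschitz, with $\psi_b(0)=0$ and $\psi_b(1)=1$. At $t=(2b+1)/8$, it exceeds each of the other three functions by $1/8$.

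For $j\ge0$, let $t_j=2^{19+j}n_0$ and $h_j=2^{-j/2}/8$. Write $k=\sum_{j\ge0}k_j4^j$ in base four. Prescribe the running average of candidate $k$ by $\bar f_k(n)=0$ for $n\le t_0$ and
$$\bar f_k(n)=\sum_{i<j}h_i+h_j\,\psi_{k_j}\Big(\frac{n-t_j}{t_j}\Big)\qquad\text{for }t_j\le n\le2t_j .$$
This is nondecreasing and less than $1/2$. The individual values are
$$f_k(n)=\bar f_k(n)+(n-1)\big(\bar f_k(n)-\bar f_k(n-1)\big).$$
They vanish for $n\le t_0$, and for $t_j<n\le2t_j$ they lie in $[0,\frac12+4h_j]\subseteq[0,1]$. So the profiles are admissible. Each candidate's average proxy mean is nondecreasing and stays below its target, so its average mismatch is nonincreasing.

Fix $\nu_u$ and a candidate $v\ne u$. Let $j$ be the least index with $v_j\ne u_j$. At the integer depth $n=t_j\big(1+(2u_j+1)/8\big)$, the effective gap (6) equals
$$\frac\varepsilon4\cdot\frac{h_j}8=2^{-8}\,\varepsilon\,2^{-j/2}>2G(t_j)\ge2G(n).$$
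Thus $\tau_v\le2t_j$. At most $m/4^j$ candidates other than $u$ are congruent to $u$ modulo $4^j$. Therefore
$$\sum_{v\le m,\ v\ne u}\tau_v\le\sum_{j\ge0}\frac m{4^j}\cdot2t_j=4mt_0 .$$

Choose $m=\min\{K,\lfloor S/(8t_0)\rfloor\}$, which is at least $2$ by (2). By Lemma B.5, every instance lies in $\mathcal M^{\rm first}(S)$. Lemma B.4 and (3) give $(m-1)T/1600\gtrsim\min\{KT,Sx\}$. □

*Proof of Theorem 5.5(iii).* In the template, take $f_1^a\equiv1$, $f_k^a\equiv0$ for $k\ge2$, and $M_k=\infty$. In $\nu_1$, every suboptimal candidate has effective gap $\varepsilon/4$ and hence settling time at most $65n_0$. With $m=\min\{K,\lfloor S/(130n_0)\rfloor\}\ge2$, Lemma B.5 gives $\nu_1\in\mathcal M(S)$.

All instances of the family satisfy Assumption 3.1 and so belong to $\mathcal M(KT)$. Lemma B.4 and (3) again give $(m-1)T/1600\gtrsim\Psi_\infty$. □
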